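# The Cubic Threshold for Neural Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural random forest turns each tree of a random forest into a network with two hidden layers, then refits the weights by least squares. The consistency theorem of Biau, Scornet, and Welbl requires the number $K$ of leaves to satisfy $K^6\ll n$, up to a logarithm. We show that the exponent 6 can be lowered to 3, and no further. The estimation error is at most $K^3/n$, up to logarithms. Conversely, when $K^3/n$ is unbounded and $K^2/n\to0$, we construct a fixed Lipschitz function of one variable, observed without noise, for which the original forest is consistent, while the error of *every* sufficiently accurate empirical risk minimizer tends to infinity along a subsequence. The networks then have far fewer parameters than observations. They fail because analytic continuation forces tall spikes between the data points.

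## 1 Introduction

Regression trees (Breiman et al., 1984) and random forests (Breiman, 2001) predict by averaging responses, so their output never leaves the range of the data. A tree can also be written as a neural network (Sethi, 1990), and this representation is used to initialize network training (e.g., Lutz et al., 2022). Once the weights are free to move, the prediction is no longer an average. It is natural to ask how large the trees can be before training does harm.

Biau, Scornet, and Welbl (2016), hereafter BSW, gave the first theoretical answer. Their neural random forests minimize the empirical squared error over hyperbolic tangent networks wired like the trees. Following Lugosi and Zeger (1995), they show that the estimation error vanishes when
$$\frac{K_n^6\log(\gamma_2K_n^5)}{n}\to0,\tag{1.1}$$
where $K_n$ is the number of leaves and $\gamma_2$ is a contrast parameter. We know of no published improvement of (1.1), and of no converse. The networks have $O(K_n^2)$ parameters, so one might expect the right exponent to be at most 2. It turns out to be 3.

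Several failures of least squares are related to ours. Vaškevičius and Zhivotovskiy (2020) prove that constrained linear least squares can be suboptimal for bounded data. Peng (2026) obtains a ReLU minimizer that is inconsistent in supremum norm by hiding a spike between the observations. Grohs and Trödler (2026) use hidden hyperbolic tangent bumps to prove lower bounds in finite precision. Other negative results concern one training rule, such as gradient descent (Holzmüller and Steinwart, 2020) or minimum norm interpolation of noisy data (Joshi et al., 2023).

Hiding a spike shows that some minimizer is bad, and leaves open the possibility of selecting a better one. Our objective is to rule this out. We construct a target that agrees, outside narrow bands, with the tails of a network having many tall spikes. There are enough neurons to remove the spikes hit by the sample, so the data can be fitted arbitrarily well. However, a perfect fit must reproduce the tails, and analytic continuation then restores the spikes. Removing a spike costs a neuron of the first layer, and there are more spikes than neurons.

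Section 2 recalls the model. Section 3 states the upper bound (Theorem 3.1), which uses known empirical process tools, and the lower bound (Theorem 3.2), which is our main contribution. Each is reduced there to two propositions, whose proofs are collected in Section 4.

## 2 Trees, forests, and networks

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)\in[0,1]^d\times\mathbb R$, and estimate $r(x)=\mathbb E[Y|X=x]$. Let $\mu$ be the law of $X$ and $\mu_n$ its empirical version. The corresponding $L_2$ norms are $\|\cdot\|$ and $\|\cdot\|_n$. We write
$$J_n(f)=\frac1n\sum_{i=1}^n|Y_i-f(X_i)|^2,\qquad \sigma=\tanh,\qquad \tau(u)=2\,\mathbf 1_{u\ge0}-1.$$

### 2.1 From trees to networks

The forest has a fixed number $M$ of trees. Each is grown on $a_n$ observations drawn without replacement, until it has $K=K_n$ leaves, where $2\le K\le a_n\le n$. A cell is cut so as to maximize the decrease in the sum of squares, among $m_{\rm try}$ randomly selected directions (the CART criterion). Cuts lie midway between consecutive observations, and ties may be broken in any way.

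The network attached to a tree has one first-layer neuron per inner node, which reads the coordinate cut at that node. It has one second-layer neuron per leaf, which reads the ancestors of that leaf. It computes
$$f(x)=W_{\rm out}^\top\sigma\Big(\gamma_2\big(W_2^\top\sigma(\gamma_1(W_1^\top x+b_1))+b_2\big)\Big)+b_{\rm out},\tag{2.1}$$
where $\gamma_1>0$ and $\gamma_2\ge1$ may depend on $n$. As in BSW, the parameters satisfy
$$\|W_2\|_\infty+\|b_2\|_\infty+\|W_{\rm out}\|_1+|b_{\rm out}|\le CK,\tag{2.2}$$
where $C>0$ is fixed and $\|\cdot\|_\infty$ is the largest absolute entry. The first layer is unconstrained, so $\gamma_1$ can be absorbed into it. We denote by $\mathscr F_m$ the class obtained from the $m$-th tree.

### 2.2 Neural forests

The infimum of $J_n$ need not be attained, and Remark 4.1 of BSW allows approximate minimization. Fix a tolerance $\varepsilon\ge0$.

**Method 1: Independent training.** For each $m$, take $f_m\in\mathscr F_m$ with $J_n(f_m)\le\inf_{\mathscr F_m}J_n+\varepsilon$. Return the average of $f_1,\dots,f_M$.

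**Method 2: Joint training.** Place the $M$ networks side by side under one output neuron, and impose (2.2) on the whole. Return a function whose empirical error is within $\varepsilon$ of the infimum over this class, which contains each $\mathscr F_m$.

We call any output of either method an *$\varepsilon$-accurate neural forest*. BSW also consider a *fully connected* variant, in which all connections between consecutive layers are allowed.

Put $Q=MK$. Let $\mathscr N_n$ be the class of fully connected networks (2.1) with $Q$ neurons in each hidden layer, for which each of $\|W_2\|_\infty$, $\|b_2\|_\infty$, and $\|W_{\rm out}\|_1+|b_{\rm out}|$ is at most $CK$. This class is deterministic and contains all the estimates above.

### 2.3 Networks on the line

Let $d=1$, and call *unit* a function $\sigma(ax+b)$ or $\tau(x-t)$.

**Lemma 2.1.** *Assume that the $m$-th tree has a leaf at depth at least $k_1+k_2$. Let $f=\sum_{j=1}^{k_2}w_j\sigma(z_j)$, where the $z_j$ are affine combinations of a common list of $k_1$ units, with all coefficients bounded by $\Gamma$ in absolute value. If*
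$$2\Gamma/\gamma_2+\sum_j|w_j|\le CK,$$
*then $f$ is the pointwise limit of a sequence in $\mathscr F_m$, except at the jumps of the units.*

*Proof.* On the path to the given leaf, the node at depth $k_1$ has $k_1$ ancestors and at least $k_2$ leaves below it. The corresponding neurons are completely connected. Use them for $f$, set the other weights to zero, and replace $\tau(x-t)$ by $\sigma(a(x-t))$ with $a\to\infty$. ∎

For $\delta>0$, define
$$\psi_\delta(v)=\sigma(v+\delta)-\sigma(v-\delta)=\frac{2\sinh2\delta}{\cosh2v+\cosh2\delta}.$$
This function is positive, even, and decreasing in $|v|$. It satisfies $|\psi_\delta'|\le\min(1,2\psi_\delta)$.

An *atom* is a function $\mathbf 1_G\psi_\delta(z)$, where $G$ is a finite union of bounded intervals and $z$ is an affine combination of units. We have the exact identity
$$\mathbf 1_G\psi_\delta(z)=\sigma(z+\delta\mathbf 1_G)-\sigma(z-\delta\mathbf 1_G).\tag{2.3}$$
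Since $\mathbf 1_{[a,b)}(x)=\frac12(\tau(x-a)-\tau(x-b))$, an atom uses two second-layer neurons, the units of $z$, and two more units per component of $G$.

A function is *elementary* if it equals a finite linear combination of atoms outside a finite set. Taking $z=0$ shows that step functions are elementary.

## 3 Some theory

### 3.1 Consistency

Set
$$\mathscr A_n=\mathbb E\inf_{f\in\mathscr F_1}\|f-r\|^2,\qquad \Delta_n=\frac{K_n^3(\log n)^2\log(n\gamma_2)}{n}.$$

**Theorem 3.1 (Upper bound).** *Assume that $\|Y\|_\infty<\infty$. Every $\varepsilon_n$-accurate neural forest $\hat f_n$, sparse or fully connected, satisfies*
$$\mathbb E\|\hat f_n-r\|^2\le192\,\mathscr A_n+c\,\Delta_n+16\,\varepsilon_n,$$
*where $c$ depends only on $d$, $M$, $C$, and $\|Y\|_\infty$.*

**Corollary 3.1.** *Assume that $d=1$, $X$ is uniform, and $Y$ is bounded. If $K_n\to\infty$, $\Delta_n\to0$, and $\varepsilon_n\to0$, then $\mathbb E\|\hat f_n-r\|^2\to0$.*

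*Proof.* A step function $v$ equals $R\sigma(z)$, where $R>\sup|v|$ and $z$ is another step function. Every tree has a leaf at depth at least $\log_2K_n$. By Lemma 2.1, $v$ lies in the $L_2$ closure of $\mathscr F_1$ for all large $n$. Step functions are dense, so $\mathscr A_n\to0$. ∎

**Remark 3.1.** BSW assert that $\mathscr A_n\to0$ when $r$ is continuous and is constant on each nondegenerate box on which all its one-dimensional marginals are constant. We do not use this assertion, because it can fail.

Take $d=m_{\rm try}=3$, $a_n=n$, $X$ uniform, and $Y=r(X)$ with
$$r(x)=x_1+(x_2-\tfrac12)(x_3-\tfrac12),$$
a hidden interaction of the type studied by Blum et al. (2024). Its first marginal is never constant, so the hypothesis holds. On a cell $[a,b]\times[0,1]^2$, the population criterion for a cut at $t$ is $(t-a)(b-t)/4$ in direction 1, and zero in the other directions. The empirical criterion converges uniformly over cuts and over cells of volume bounded below. This follows from the Glivenko–Cantelli theorem for boxes and the uniform continuity of $(s,t)\mapsto s^2/t$ on $\{|s|\le2t\le2\}$.

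Hence, for fixed $K$, with probability tending to one, every cut is in direction 1 and in the middle third of its cell. The same holds if $K_n\to\infty$ slowly enough. The sparse networks then depend only on $x_1$, and their error is at least $1/144$.

### 3.2 Inconsistency

Let $\mathscr L$ be the class of 1-Lipschitz functions from $[0,1]$ to $[0,1]$. We consider subsampled and fully grown trees, that is, $a_n=K_n$. BSW explicitly include this regime in their theorem, and every $r\in\mathscr L$ meets their hypothesis on the regression function.

**Theorem 3.2 (Lower bound for all minimizers).** *Assume that $d=1$, $X$ is uniform, $a_n=K_n$, and*
$$K_n\to\infty,\qquad K_n^2/n\to0,\qquad\gamma_2/\log n\to\infty.$$

*(i) There exist $c=c(M,C)>0$, functions $r^{(n)}\in\mathscr L$, and tolerances $\varepsilon_n>0$ with the following property. If $Y=r^{(n)}(X)$, then, with probability tending to one, every $\varepsilon_n$-accurate neural forest satisfies*
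$$\|\hat f_n-r^{(n)}\|^2\ge c\,K_n^3/n.$$

*(ii) Let $\omega_n\to0$ be positive, and let $\mathbb S$ be an infinite set of sample sizes. There exist one function $r\in\mathscr L$, tolerances $\varepsilon_n>0$, and a subsequence of $\mathbb S$ with the following property. If $Y=r(X)$, then, with probability tending to one along the subsequence, every $\varepsilon_n$-accurate neural forest satisfies*
$$\|\hat f_n-r\|^2\ge\omega_n\,K_n^3/n.$$
*In particular, if $K_n^3/n$ is unbounded, then for some $r\in\mathscr L$ the error of every such estimate tends to infinity in probability along a subsequence.*

*For the fully connected variant, both statements hold with any $a_n\ge K_n$.*

The conclusions persist for all smaller tolerances, so better optimization does not help. If threshold units are admitted in the first layer, the proof shows that exact minimizers exist on the same events, and that all of them obey these bounds.

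The untrained forest behaves well on the same data. Each tree is the nearest neighbor rule on its subsample, so the risk of the forest is at most
$$\int_0^12t(1-t)^K\,dt\le2/K^2.$$

The two theorems also determine the worst-case risk. If $C\ge2$, the weights that BSW use to encode a tree satisfy (2.2). With threshold units in the first layer, all second-layer inputs have modulus at least $1/2$, so smoothing the second layer changes the output by at most $Ke^{-\gamma_2}$. Thus $\mathscr A_n=O(K^{-2})$ uniformly over $\mathscr L$ in the setting of Theorem 3.2. If moreover $K_n\ge n^{1/5}$ and $\gamma_2$ is at most polynomial in $n$, then every sufficiently accurate training rule satisfies, for large $n$,
$$c\,\frac{K_n^3}{n}\le\sup_{r\in\mathscr L}\mathbb E\|\hat f_n-r\|^2\le c'\,\frac{K_n^3(\log n)^3}{n}.$$

**Remark 3.2.** For larger trees, a hidden spike already excludes a consistency theorem valid for all approximate minimizers. Let $Y\equiv0$, and let $G$ be the middle half of the largest spacing of the sample, whose length is of order $(\log n)/n$. Apply Lemma 2.1 to $(CK/4)\mathbf 1_G\psi_1(0)$. For any positive tolerance, this gives a neural forest with error at least of order $K^2(\log n)/n$, which is unbounded if $\limsup K_n^2/n>0$. So Corollary 3.1 fails whenever $K_n\to\infty$, $K_n^3/n$ is unbounded, and $\gamma_2/\log n\to\infty$.

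**Remark 3.3.** The tolerances in Theorem 3.2 come from compactness and are not explicit. The theorem concerns the least squares estimate analyzed by BSW, and makes no claim about gradient descent with early stopping. It is also essential that this estimate is not truncated. By Lemma 4.1 below and the standard theory (Györfi et al., 2002, Chapter 10), truncating the output to $[0,1]$ restores consistency in our examples when $K_n^2\log(n\gamma_2)/n\to0$ and $\varepsilon_n\to0$. Between $n^{1/3}$ and $n^{1/2}$, truncation therefore achieves what no choice among accurate minimizers can.

### 3.3 Proof of Theorem 3.1

After dividing $Y$ and the output layer by $\max(1,\|Y\|_\infty)$, we may assume $|Y|\le1$. The networks remain in $\mathscr N_n$. Put
$$\mathscr H=\{f-r:f\in\mathscr N_n\},\qquad \xi_i=Y_i-r(X_i),\qquad\langle\xi,h\rangle_n=\frac1n\sum_i\xi_ih(X_i).$$

**Proposition 3.1.** *The variables $U=\sup_{\mathscr H}(\|h\|^2-8\|h\|_n^2)$ and $U'=\sup_{\mathscr H}(\|h\|_n^2-8\|h\|^2)$ have expectation at most $c\Delta_n$.*

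**Proposition 3.2.** *The variable $V=\sup_{\mathscr H}(2|\langle\xi,h\rangle_n|-\frac12\|h\|_n^2)$ has expectation at most $cK^2\log(n\gamma_2)/n$.*

Let $\hat f$ minimize $J_n$ within $\varepsilon_n$ over a possibly random subclass of $\mathscr N_n$, and let $f$ belong to that subclass. With $\hat h=\hat f-r$ and $h=f-r$,
$$\|\hat h\|_n^2-2\langle\xi,\hat h\rangle_n\le\|h\|_n^2-2\langle\xi,h\rangle_n+\varepsilon_n.$$
Hence $\|\hat h\|_n^2\le3\|h\|_n^2+4V+2\varepsilon_n$, and
$$\|\hat h\|^2\le192\|h\|^2+U+24U'+32V+16\varepsilon_n.$$
Take the infimum over $f$, then the expectation. This settles Method 2, whose class contains $\mathscr F_1$. Method 1 follows by Jensen's inequality. ∎

### 3.4 Proof of Theorem 3.2

Fix $p\in(0,1/4]$ and a nonnegative continuous elementary function $r_0$ that vanishes on $[0,4p]$. Neither depends on $n$, and implicit constants may depend on both. We add two functions to $r_0$. A *tent* $T$ makes CART grow a long branch, and a row $S$ of *clipped spikes* forces the error.

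Define the constants
$$L=\Big\lceil\frac{160M}{p}\Big\rceil,\qquad\beta=\frac{p}{10^5M^2L},\qquad\kappa=\frac{C^2\beta}{32L}.$$
Let $P=Q^2+4Q+1$ be the number of parameters of $\mathscr N_n$, so that $K^2\le P\le4Q^2$. Put
$$D=\Big\lfloor\frac{pK}{20}\Big\rfloor,\qquad N=DL,\qquad\ell=\frac{32P}{n},\qquad A=\frac{CK}{4L},$$
$$\delta=\log n,\qquad w=\frac\beta K,\qquad\lambda=\frac\delta w,\qquad\eta=\frac{2AL}{n^2}.$$
There will be $N$ spikes, of height of order $A$, in an interval of length $\ell$. We take $n$ so large that
$$D\ge pK/40,\quad N\ge4Q,\quad\ell\le p,\quad8wL\le1,\quad\eta\le A/4,\quad\sigma(2\delta)\ge1/2.$$

**The tent.** For $x\in[p,2p]$, let
$$q(x)=\psi_1(0)-\psi_1\big(1+\sigma(n^4(x-2p))\big),\qquad T(x)=n^{-4}\big(q(x)-q(p)\big).$$
Set $T(x)=T(4p-x)$ on $[2p,3p]$, and $T=0$ elsewhere. Then $T$ is nonnegative and 1-Lipschitz. It is a combination of three atoms, with bounded weights in the second and output layers.

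For $z\in[0,1]$, the difference $\psi_1(0)-\psi_1(z)$ lies between two positive constant multiples of $z^2$. Thus the increasing function $q$ is within constant factors of $e^{4n^4(x-2p)}$, and
$$0<\frac{T(x)}{T(x')}\le\frac{q(x)}{q(x')}\le c\,e^{-4n^4(x'-x)},\qquad p<x<x'\le2p.\tag{3.1}$$

**The spikes.** Let $t_l=(l-\frac12)/L$ for $1\le l\le L$, and
$$\varphi(t)=A\sum_{l=1}^L\psi_\delta\big(\lambda(t-t_l)\big).$$
This function is real analytic on $\mathbb R$, and $|\varphi'|\le2\lambda\varphi$. Since $\psi_\delta(\delta)=\sigma(2\delta)$ and $\psi_\delta(2\delta)\le1-\sigma(\delta)\le2/n^2$,
$$\varphi(t)\ge A/2\ \text{ if }\min_l|t-t_l|\le w,\qquad\varphi(t)\le\eta\ \text{ if }\min_l|t-t_l|\ge2w.\tag{3.2}$$
In particular, $\varphi(0)=\varphi(1)\le\eta$. For $t\in[0,1]$, at least $l$ of the centers $t_1,\dots,t_L$ lie within distance $t_l$ of $t$. Therefore $\varphi(t)\ge\varphi(0)$ on $[0,1]$.

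Let $Z=[3p,3p+\ell]$ and
$$u(x)=\frac12+\sigma\Big((\log3)\Big(\frac{x-3p}{\ell}-\frac12\Big)\Big).$$
This function maps $Z$ onto $[0,1]$, and
$$\frac1{2\ell}\le u'\le\frac2\ell\quad\text{on }Z.\tag{3.3}$$
Writing $\{\cdot\}$ for the fractional part, we define
$$S(x)=\Big(\min\big(\varphi(\{Du(x)\}),\eta\big)-\varphi(0)\Big)\mathbf 1_Z(x).$$
The function $S$ is nonnegative, continuous, and analytic on each of finitely many pieces. On each piece,
$$|S'|\le4\lambda\eta D/\ell=O(K\log n/n),$$
so $S$ is 1-Lipschitz for large $n$. It is also elementary, because in the interior of $Z$,
$$\{Du(x)\}=\frac12+D\Big(u(x)-\frac12\Big)-\frac12\sum_{i=1}^{D-1}\tau\big(x-u^{-1}(i/D)\big).\tag{3.4}$$

Divide $Z$ into the intervals $I_j=u^{-1}\big((\frac{j-1}N,\frac jN)\big)$, $1\le j\le N$. The *core* of $I_j$ is the subset where $\min_l|\{Du\}-t_l|\le w$. Its *band* is the subset where this minimum is less than $2w$. Their images under $u$ have lengths $2w/D$ and $4w/D\le1/(2N)$, respectively.

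In the next two propositions, $Y=(r_0+T+S)(X)$.

**Proposition 3.3.** *With probability tending to one, $\inf_{\mathscr F_m}J_n=0$ for all $1\le m\le M$. For the fully connected variant, this holds with any $a_n\ge K_n$.*

**Proposition 3.4.** *There exist deterministic $\varepsilon_n>0$ such that, with probability tending to one, every $f\in\mathscr N_n$ with $J_n(f)\le\varepsilon_n$ satisfies*
$$\int_Z|f-S|^2\,dx\ge\kappa K^3/n.\tag{3.5}$$

**Proof of (i).** Suppose that both events occur. Every $\varepsilon_n$-accurate neural forest lies in $\mathscr N_n$ and has empirical error at most $\varepsilon_n$; for Method 1, this uses the convexity of $J_n$. It therefore satisfies (3.5), and the regression function equals $S$ on $Z$. Take $p=1/4$, $r_0=0$, and $r^{(n)}=T+S$.

**Proof of (ii).** We place blocks $v_k=T+S$ in intervals $[p_k,4p_k]$ that accumulate at zero, starting from $p_1=1/4$. At step $k$, apply the construction with $p=p_k$ and $r_0=v_1+\dots+v_{k-1}$. Choose $n_k\in\mathbb S$, larger than the previous sample size, so that $\omega_{n_k}\le\kappa$ and both events hold together with probability at least $1-1/k$. This fixes $v_k$ and $\varepsilon_{n_k}$. Then choose $p_{k+1}>0$ with
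$$4p_{k+1}\le\min\big(p_k,1/(kn_k)\big).$$

Let $r=\sum_kv_k$. The blocks are nonnegative and 1-Lipschitz, and their supports have disjoint interiors. Thus $r=\sup_kv_k$ is 1-Lipschitz with $r(0)=0$, and $r\in\mathscr L$.

With probability at least $1-1/k$, a sample of size $n_k$ avoids $[0,4p_{k+1}]$. Its responses are then those generated by $v_1+\dots+v_k$. Moreover, $r=v_k$ on $[p_k,4p_k]$. So, with probability at least $1-2/k$, every $\varepsilon_{n_k}$-accurate neural forest has error at least $\omega_{n_k}K_{n_k}^3/n_k$.

For the last assertion, choose $\mathbb S$ along which $K_n^3/n\to\infty$, and take $\omega_n=(K_n^3/n)^{-1/2}$ on $\mathbb S$. ∎

## 4 Some technical results

### 4.1 Proof of Proposition 3.1

Let $\mathscr G$ be the class of functions computed by one second-layer neuron of $\mathscr N_n$. The constant $c$ may change from line to line.

**Lemma 4.1.** *Fix at most $2n$ points and $\epsilon\in(0,1)$. In the supremum norm on these points, $\mathscr G$ has an $\epsilon$-cover of log-cardinality at most $cK\log(n\gamma_2/\epsilon)$. The class $\mathscr N_n$ has one of log-cardinality at most $cK^2\log(n\gamma_2/\epsilon)$.*

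*Proof.* The values of $\sigma(a^\top x+b)$ at the given points are determined within $\epsilon'$ by the position of $(a,b)$ relative to $O(n/\epsilon')$ half-spaces of $\mathbb R^{d+1}$. Hence $(cn/\epsilon')^{d+1}$ representatives suffice for each first-layer neuron. Round the other weights toward zero on a grid of mesh $\epsilon'$. These replacements change a second-layer neuron, or the network, by at most $c\gamma_2K^3\epsilon'$.

An element of $\mathscr G$ involves $Q$ first-layer neurons and $Q+1$ further weights, and a network involves $O(Q^2)$ weights. Take $\epsilon'=\epsilon/(c\gamma_2K^3)$ and use $K\le n$. ∎

We now use Maurey's sampling argument (Pisier, 1981) at each level of $|h|$. Related multiscale arguments appear in Srebro et al. (2010) and Haviv and Regev (2016).

Let $X_1',\dots,X_n'$ be an independent sample, with empirical measure $\mu_n'$ and norm $\|\cdot\|_{n'}$. By Jensen's inequality and symmetry, both $\mathbb EU$ and $\mathbb EU'$ are at most
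$$\mathbb E\sup_{\mathscr H}\big(\|h\|_{n'}^2-8\|h\|_n^2\big).\tag{4.1}$$
Condition on the unordered pairs $\{X_i,X_i'\}$, and put $B=CK+1$. Take a $1/(4nB)$-cover of $\mathscr G$ on the $2n$ points, add the functions $0$, $1$, and $r$, and close the result under negation. This gives a set $\mathscr W$ of functions bounded by 1, with $\log|\mathscr W|\le cK\log(n\gamma_2)$. On the $2n$ points, each $h\in\mathscr H$ is within $1/(4n)$ of $B$ times a convex combination of $\mathscr W$.

Fix $t\in[1/n,B]$. Draw $k=\lfloor32(B/t)^2\log(4n)\rfloor+1$ independent elements from this combination. By Hoeffding's inequality, with positive probability their average is within $t/(4B)$ of its mean at all $2n$ points. So $h$ is within $t/2$ of a function $\tilde h$ from a fixed list of size $|\mathscr W|^k$. On these points, the set $E=\{|\tilde h|>3t/2\}$ satisfies
$$\{|h|>2t\}\subseteq E\subseteq\{|h|>t\}.$$

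For fixed $E$, the variables $\zeta_i=\mathbf 1_E(X_i')-2\,\mathbf 1_E(X_i)$ are conditionally independent. Each is equal to $0$, equal to $-1$, or uniform on $\{1,-2\}$. In all three cases $\mathbb Ee^{\zeta_i/4}\le1$. The expected maximum of $\sum_i\zeta_i$ over the list is therefore at most $4k\log|\mathscr W|$. Consequently,
$$R_t=\sup_{\mathscr H}\big(\mu_n'(|h|>2t)-2\mu_n(|h|>t)\big)$$
satisfies
$$\mathbb ER_t\le\frac{cB^2K(\log n)\log(n\gamma_2)}{nt^2}.$$
Finally, since $|h|\le B$,
$$\|h\|_{n'}^2=8\int_0^Bt\,\mu_n'(|h|>2t)\,dt\le\frac4{n^2}+8\|h\|_n^2+8\int_{1/n}^BtR_t\,dt.$$
As $\int_{1/n}^Bdt/t\le c\log n$, the quantity (4.1) is at most $c\Delta_n$. ∎

### 4.2 Proof of Proposition 3.2

Given the $X_i$, the $\xi_i$ are independent and centered, and each lies in an interval of length 2. For fixed $h$, Hoeffding's lemma gives, conditionally,
$$\mathbb E\exp\Big(\frac n4\Big(\pm2\langle\xi,h\rangle_n-\frac12\|h\|_n^2\Big)\Big)\le1.$$
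Replacing $\mathscr N_n$ by a $1/(nB)$-cover $\mathscr C$ decreases $V$ by at most $5/n$. Hence $\mathbb EV\le(4\log(2|\mathscr C|)+5)/n$, and Lemma 4.1 completes the proof. ∎

### 4.3 Proof of Proposition 3.3

We first show that CART peels off rapidly increasing responses one at a time. The convexity argument is in the spirit of Fayyad and Irani (1992).

**Lemma 4.2.** *Let $x_1<\dots<x_K$ have nonnegative responses $y_1,\dots,y_K$, and put $\rho=1/(9K^3)$. Assume that $0<y_i\le\rho y_{i+1}$ for $a\le i<b$. In the fully grown tree, the leaf containing $x_a$ has depth at least $b-a$.*

*Proof.* Consider a cell containing $x_a$, and let $v\le b$ be the largest index such that the cell contains $x_v$. We claim that the cell is not cut between $x_i$ and $x_{i+1}$ for any $a\le i\le v-2$.

Suppose the cell has $k$ points. Rescale their responses to have sum 1, and let $s_j$ be the sum of the first $j$ of them. CART maximizes
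$$\Phi(j)=\frac{s_j^2}{j}+\frac{(1-s_j)^2}{k-j},\qquad1\le j\le k-1.$$
Let $j$ be the rank of $x_i$ in the cell. Then $j\le k-2$, and the rescaled responses of ranks $j$ and $j+1$ are at most $\rho$.

If $j\ge2$, replacing $s_{j\pm1}$ by $s_j$ changes $\Phi(j\pm1)$ by at most $4\rho$. The second differences of $1/j$ and $1/(k-j)$ are at least $2/k^3$. Thus
$$\Phi(j-1)+\Phi(j+1)-2\Phi(j)\ge\frac2{k^3}\big(s_j^2+(1-s_j)^2\big)-8\rho\ge\frac1{k^3}-8\rho>0.$$
If $j=1$, then
$$\Phi(2)-\Phi(1)\ge\frac{1-4\rho}{k-2}-\rho^2-\frac1{k-1}\ge\frac1{k^2}-5\rho>0.$$
In both cases $j$ is not optimal, which proves the claim. Each cut on the path to $x_a$ therefore removes at most one of $x_{a+1},\dots,x_b$. ∎

**A long branch.** With probability at least $1-1/n$, all distances between sample points exceed $n^{-3}$. By (3.1), consecutive responses in $(p,2p)$ then have ratio at most $ce^{-4n}\le\rho$. With probability tending to one, each of the $M$ subsamples has at least $pK/2$ points in that interval. Lemma 4.2 then gives, in every tree, a leaf at depth at least $pK/2-1\ge6D$.

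**Few spikes are observed.** By (3.3), the bands have total length at most $8\ell Lw$. The number of sample points in them is binomial, with mean at most
$$8n\ell Lw=256PL\beta/K\le1024M^2L\beta K\le pK/80\le D/2.$$
By Chebyshev's inequality, this number is at most $D$ with probability tending to one.

**An exact fit.** Suppose that these events occur. By (3.2), at most $D$ sample points of $Z$ satisfy $\varphi(\{Du\})>\eta$. Surround each by a small open interval in $Z$ whose closure contains no other sample point. Let $H$ be the union of these intervals, and set
$$f^\circ=r_0+T+\mathbf 1_{Z\setminus H}\,\varphi(\{Du\})+\eta\mathbf 1_H-\varphi(0)\mathbf 1_Z.$$
Then $f^\circ(X_i)=Y_i$ for all $i$.

The third term is $A$ times a sum of $L$ atoms, which share their units. In (3.4), we realize $D(u-\frac12)$ as a sum of $D$ identical units, so that no coefficient carries the factor $D$. By (2.3), the representation of $f^\circ$ has the following size for large $n$.

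- The first layer has $2D-1$ units for (3.4), at most $2D$ for the endpoints of $H$, and $O(1)$ others. The total is at most $5D$.
- The second layer has $2L+O(1)\le D$ neurons.
- Their coefficients are bounded by $\Gamma=\lambda+O(1)$, and $\Gamma/\gamma_2=O(K\log n/\gamma_2)=o(K)$.
- The output weights have total absolute value $2LA+O(1)=CK/2+O(1)$.

Lemma 2.1 applies with $k_1=5D$ and $k_2=D$. Apart from the endpoints of $H$, which avoid the sample, the finitely many exceptional points are deterministic. Almost surely none is a sample point, so $\inf_{\mathscr F_m}J_n=0$.

In the fully connected variant, the required connections exist for every tree, and the long branch is not needed. ∎

### 4.4 Proof of Proposition 3.4

The following dimension count is a variant of the argument of Sontag (2002). We need it for several functions that share one parameter.

**Lemma 4.3.** *Let $\mathscr S$ be a deterministic finite family of real analytic functions on $\mathbb R^P\times\mathbb R$. Almost surely, the following holds for every $\theta\in\mathbb R^P$. At most $P$ indices $i$ satisfy $G(\theta,X_i)=0$ for some $G\in\mathscr S$ with $G(\theta,\cdot)\not\equiv0$.*

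*Proof.* A zero of a nonzero analytic function has finite order. Fix $G_1,\dots,G_{P+1}\in\mathscr S$ and integers $k_1,\dots,k_{P+1}\ge0$. Consider the set of $(\theta,x_1,\dots,x_{P+1})$ such that
$$\partial_x^{k_i}G_i(\theta,x_i)=0,\qquad\partial_x^{k_i+1}G_i(\theta,x_i)\ne0,\qquad1\le i\le P+1.$$
By the implicit function theorem, this set is covered by countably many graphs of $C^1$ maps from open subsets of $\mathbb R^P$ to $\mathbb R^{P+1}$. The image of each such map is Lebesgue null. Take the union over the countably many choices of functions and orders, and over all choices of $P+1$ sample points. ∎

By (3.3), the part of $I_j$ outside its band has length at least $\ell/(4N)$. The expected number of sample points there is at least $8P/N$. Let $\Omega_n$ be the event that each of these $N$ sets contains at least $4P/N$ sample points. Since $N\le LK$, Chernoff's inequality gives
$$\mathbb P(\Omega_n^c)\le Ne^{-P/N}\le LKe^{-K/L}\to0.$$

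For $\pi\in\{-1,0,1\}^Q$, let $F_\pi(\theta,x)$ be the network with parameter $\theta$ in which the $k$-th first-layer neuron is replaced by the constant $\pi_k$ whenever $\pi_k\ne0$. Also let
$$g_j(x)=\varphi\big(Du(x)-\lfloor(j-1)/L\rfloor\big)-\varphi(0),\qquad1\le j\le N.$$
All these functions are real analytic everywhere. On $I_j$ we have $g_j=\varphi(\{Du\})-\varphi(0)$, so (3.2) yields
$$g_j=S\ \text{ on $I_j$ outside its band},\qquad g_j-S\ge A/4\ \text{ on its core}.\tag{4.2}$$

Fix a sample in $\Omega_n$ for which the conclusion of Lemma 4.3 holds with $\mathscr S=\{F_\pi-g_j\}$. We claim that
$$e_n:=\inf\Big\{J_n(f):f\in\mathscr N_n,\ \int_Z|f-S|^2\,dx<\kappa K^3/n\Big\}>0,$$
where the infimum of the empty set is $+\infty$. Suppose instead that a sequence $(f_\nu)$ in this set has $J_n(f_\nu)\to0$.

**Passing to a limit.** The weights of the second and output layers are bounded, so they converge along a subsequence. Extracting further, we may assume that the parameters $(a_\nu,b_\nu)$ of each first-layer neuron either converge, or tend to infinity in norm with a limiting direction $(a,b)\ne0$. In the second case, the neuron converges to $\operatorname{sign}(ax+b)$ except at one point at most. We call that point a *breakpoint*. There are at most $Q$ breakpoints.

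Away from them, $f_\nu$ converges pointwise to a function $f$. On every interval without a breakpoint, $f=F_\pi(\theta,\cdot)$ for some $\pi$. The vector $\theta$ is the same for all intervals: it consists of the limiting parameters, with zeros for the divergent neurons. Moreover, $f(X_i)=Y_i$ whenever $X_i$ is not a breakpoint. Since $|f_\nu|\le CK$, dominated convergence gives
$$\int_Z|f-S|^2\,dx\le\kappa K^3/n.\tag{4.3}$$

**Counting the spikes.** At most $Q\le N/4$ of the intervals $I_j$ contain a breakpoint. Consider any other $I_j$, with pattern $\pi$. By (4.2), the function $F_\pi(\theta,\cdot)-g_j$ vanishes at every sample point of $I_j$ outside the band, hence at $4P/N$ points or more.

Lemma 4.3 allows at most $P$ such points in total over the intervals for which this function is not identically zero. There are therefore at most $N/4$ of those intervals. We conclude that $f=g_j$ throughout $I_j$ for at least $N/2$ values of $j$.

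By (3.3), each core has length at least $w\ell/D$. Using (4.2) again,
$$\int_Z|f-S|^2\,dx\ge\frac N2\cdot\frac{w\ell}{D}\cdot\frac{A^2}{16}=\frac{C^2\beta KP}{16Ln}\ge2\kappa\,\frac{K^3}{n}.$$
This contradicts (4.3) and proves the claim.

**Choosing the tolerance.** The variable $e_n$ is an infimum of a deterministic family of continuous functions of $(X_1,\dots,X_n)$, so it is measurable. It is almost surely positive on $\Omega_n$. We can thus choose a deterministic $\varepsilon_n>0$ with
$$\mathbb P\big(\Omega_n\cap\{e_n\le\varepsilon_n\}\big)\le1/n.$$
The event $\{e_n>\varepsilon_n\}$ has probability tending to one, and on it every $f\in\mathscr N_n$ with $J_n(f)\le\varepsilon_n$ satisfies (3.5). ∎
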